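# Balancing Excess Risks That Cannot Be Estimated: Minimax Rates for Multi-Task Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting tasks by excess risk instead of loss protects multi-task learning from label noise. However, excess risks are unknown, and existing guarantees either assume access to them or fit every task separately. In $d$-dimensional least squares with unknown covariance, an excess risk cannot be estimated from $o(d)$ examples. We show that excess risks can still be *balanced* in this regime, and we determine how well. Consider $m$ tasks with arbitrary unknown covariances and unknown noise levels at most 1. Suppose that some shared model has excess risk at most $\Delta\le1$ on every task, and that the learner may draw $mn$ examples in total. When there are enough tasks, the minimax worst-task excess risk is, up to logarithmic factors,

$$
\Delta+\frac d{mn}+\min\Big\{1,\ \Delta d,\ \Delta\sqrt{\frac dn}+\Big(\frac{\Delta d}{n^{3/2}}\Big)^{1/2}+\Big(\frac{\Delta d}{n^{2}}\Big)^{1/3}\Big\}.
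$$

A polynomial-time algorithm attains this rate without knowing $\Delta$. It runs multiplicative weights on a debiased Taylor estimate $g^\top H^{-1}g$, in which each task's Hessian is regularized by a pooled one. The lower bound holds for all adaptive learners, already on Gaussian data.

## 1 Introduction

Multi-task learning (MTL) fits one model to several tasks and must decide how much weight each task receives. Weighting by loss is unsafe under label noise, because a noisy task has a high loss even when nothing is left to learn from it. Agarwal and Zhang (2022) therefore minimize the largest *excess risk*. He et al. (2024) bring this objective to MTL with ExcessMTL, which avoids training a separate model for each task. It estimates each excess risk from a gradient and an approximate Hessian, and feeds the estimates to multiplicative weights.

The guarantees for ExcessMTL concern the true excess risks, not these estimates. Methods whose guarantees do account for estimation fit every task on its own (Agarwal and Zhang, 2022; L. Zhang et al., 2024). With $d$ parameters and $n$ examples per task, they pay the single-task error $d/n$, which is the cost that MTL is meant to avoid. A shortcut may appear impossible: with unknown covariance and $n\le cd$, no test can tell a noiseless linear task from pure noise (Kong and Valiant, 2018).

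In this work, we determine how well excess risks can be balanced when the individual tasks are too small to be learned. We study least squares, where the Taylor expansion is exact and the difficulty is entirely statistical. The covariances may be singular, ill-conditioned and unrelated to each other.

Our starting observation is that balancing does not require the whole excess risk. It requires only the part that the shared model can remove without hurting the other tasks. This part is controlled by a regularized Taylor estimate, which needs far fewer than $d$ examples. Our algorithm i) builds a pooled metric in which every task has a small trace, ii) computes a lower confidence bound on each excess risk in that metric, and iii) updates the weights lazily, so that the same examples can be reused throughout training.

We prove that this algorithm attains the rate in the abstract. We also prove that no learner improves on it by more than logarithmic factors. For example, let $\Delta=1/d$, $m\ge d$ and $n\le d$. The guarantees for separate fits, loss weighting and optimal fixed weights are then no better than the noise level. The minimax rate is $n^{-2/3}$, with only logarithmic dependence on $d$. Our two bounds match whenever $m\ge d/\sqrt n$, or $n\ge d$, or $\Delta\ge d/(mn)$. Otherwise they differ by one explicit term.

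## 2 Preliminaries

### 2.1 Excess Risks

Task $i\in[m]$ is a distribution of $(x,y)\in\mathbb R^d\times\mathbb R$ with $y=\langle x,\theta_i^*\rangle+\xi$. Write $H_i=\mathbb E[xx^\top]$ and $\|v\|_H^2=v^\top Hv$.

**Assumption 2.1.** For a fixed $\kappa\ge3$ and every task,

$$
\mathbb E\langle x,v\rangle^4\le\kappa\|v\|_{H_i}^4\quad(v\in\mathbb R^d),\qquad \mathbb E[e^{t\xi}\mid x]\le e^{t^2/2}\quad(t\in\mathbb R).
$$

Thus the inputs may be heavy-tailed, and the noise may vary with the task and with $x$. Only a common upper bound on the noise level is known, and we scale it to 1. Centered Gaussian inputs satisfy the assumption with $\kappa=3$.

The risk is $\ell_i(\theta)=\mathbb E(\langle x,\theta\rangle-y)^2$. Up to a factor 2, its Hessian is $H_i$ and its gradient is $g_i(\theta)=H_i(\theta-\theta_i^*)$. The excess risk is

$$
\mathcal E_i(\theta)=\ell_i(\theta)-\ell_i(\theta_i^*)=\|\theta-\theta_i^*\|_{H_i}^2=g_i(\theta)^\top H_i^{+}g_i(\theta).
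$$

### 2.2 Multi-Task Learning

There are $m\ge2$ tasks. The learner draws at most $N=mn$ examples, choosing the task of each one adaptively, and returns one parameter $\hat\theta$. This is the on-demand model of Haghtalab et al. (2022), in which task weights act as sampling probabilities.

**Definition 2.2 (Conflict).** The conflict of an instance is $\min_\theta\max_i\mathcal E_i(\theta)$. We denote a minimizer by $\theta^\star$.

**Definition 2.3 (Minimax risk).** For $\Delta\in[0,1]$, let $R(\Delta)$ be the infimum of all $\rho$ for which some learner achieves $\max_i\mathcal E_i(\hat\theta)\le\rho$ with probability at least $0.9$, on every instance that satisfies Assumption 2.1 and has conflict at most $\Delta$.

Throughout, $\Lambda=\ln(2mnd)$ and $\varepsilon=d/(mn)$. The constants $c,C$, and those hidden in $\lesssim$, depend only on $\kappa$.

## 3 Multi-Task Learning with Regularized Excess Risks

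Section 3.1 explains why a regularized estimate suffices. Section 3.2 gives the algorithm, Section 3.3 compares it with earlier methods, and Section 3.4 states the results.

### 3.1 Motivations and Objectives

The quantity $g^\top H^{+}g$ is hard to estimate because directions of very small variance can carry most of it. Exploiting such a direction requires a long step, which the other tasks will not permit. The following inequality makes this precise.

**Lemma 3.1.** *Fix a task, two parameters $\theta,\theta^\circ$ and $\lambda>0$. Let $S=g(\theta)^\top(H+\lambda I)^{-1}g(\theta)$. Then*

$$
S\le\mathcal E(\theta)\le\mathcal E(\theta^\circ)+S+2\sqrt{\lambda S}\,\|\theta-\theta^\circ\|.
$$

*Proof.* The first inequality is immediate. For the second, put $u=\theta-\theta^\circ$. Then

$$
\mathcal E(\theta)-\mathcal E(\theta^\circ)=2\langle g(\theta),u\rangle-\|u\|_H^2\le2\sqrt S\big(\|u\|_H+\sqrt\lambda\|u\|\big)-\|u\|_H^2,
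$$

and $2\sqrt S\|u\|_H-\|u\|_H^2\le S$. ∎

Ignoring logarithms, we will find coordinates in which every $\operatorname{tr}H_i$ is at most $d$ and a good model lies in a ball of squared radius $\Delta$ around a pilot estimate. For $\lambda=d/r$ with $r\le n$, we can estimate $S$ up to a constant factor and an additive error $\sqrt r/n$. Multiplicative weights then drives every task's $S$ down to $S_r=\Delta+\varepsilon+\sqrt r/n$. By Lemma 3.1, every excess risk is at most about $S_r+\sqrt{\Delta dS_r/r}$. Optimizing over $r$ gives the exponents in the rate.

### 3.2 Algorithm

Let $C_0,C_1$ be sufficiently large constants, and set

$$
J=\lceil\log_2(100N)\rceil,\quad T=\Big\lfloor\frac N{4J}\Big\rfloor,\quad k=2\lceil C_0\Lambda\rceil+1,\quad b=\Big\lfloor\frac n{24J^2k}\Big\rfloor,
$$

$$
\tau=\frac{128\kappa d}T,\qquad D=2\tau N,\qquad \varepsilon'=\frac{DJ}N .
$$

Up to logarithmic factors, $b$, $D$ and $\varepsilon'$ equal $n$, $d$ and $\varepsilon$.

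**Pooled metric.** All tasks start active. Repeat the following for $J$ rounds, or until no task is active.

1. Draw $T$ examples from the uniform mixture of the active tasks, and let $G'=\sum xx^\top$.
2. Draw $k$ more inputs from each active task. Deactivate the task if at most $k/(8\kappa)$ of them satisfy $x^\top G'^{-1}x>\tau$.

For singular $G'$, the quadratic form means $\lim_{t\downarrow0}x^\top(G'+tI)^{-1}x\in[0,\infty]$. Let $G$ be the sum of the matrices $G'$, and let $\theta^{\rm pil}$ be the least-squares fit to all the mixture examples. From now on we restrict to the range of $G$ and use coordinates in which $G=NI$.

**Excess risk estimation.** A *batch* consists of $3kb$ examples from one task. The first $kb$ give

$$
\hat H=\frac1{kb}\sum xx^\top\mathbf 1\{\|x\|^2\le4\kappa D\}.
$$

The rest form $k$ pairs of groups of size $b$. Given $\theta$, let $\hat g_j$ and $\hat g_j'$ be the averages of $x(\langle x,\theta\rangle-y)$ over the two groups of pair $j$. Let $\hat\ell$ be the median over $j$ of the mean squared residual on the first group. Define

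$$
\hat S_r=\operatorname*{median}_{j\le k}\ \hat g_j^\top\Big(\hat H+\frac DrI\Big)^{-1}\hat g_j',\qquad
\hat{\mathcal E}(\theta)=\max\Big\{0,\ \hat\ell-2,\ \max_{r\in[b]}\Big(\hat S_r-\frac{20\sqrt r}b\Big)\Big\}.\tag{1}
$$

**Lazy weight update.** Estimate (1) is accurate at a fixed $\theta$, but not uniformly in $\theta$. We therefore round the weights to powers of two and replace a task's batch whenever its rounded weight changes. A batch then has no influence on the points at which it is evaluated.

> **Algorithm 1**
>
> Compute the pooled metric and $\theta^{\rm pil}$.
>
> **For** $\gamma=2^{1-J},2^{2-J},\dots,1$:
>
> 1. Draw fresh batches numbered $0,\dots,2J-1$ from each task. Set $\theta^{(1)}=\theta^{\rm pil}$, $s_1=\dots=s_m=0$, $\eta_\theta=\gamma/(2\kappa D)$ and $\eta_\alpha=J/(C_1T(\gamma+\varepsilon'))$.
> 2. **For** $t=1,\dots,T$:
>    - Compute $\hat{\mathcal E}_i^{(t)}$ by (1) at $\theta^{(t)}$, using batch $\lfloor s_i\rfloor$ of task $i$.
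>    - Draw a task with probabilities $\alpha_i^{(t)}\propto2^{\lfloor s_i\rfloor}$, and a fresh example $(x,y)$ from it.
>    - Let $\theta^{(t+1)}$ be the projection of $\theta^{(t)}-\eta_\theta x(\langle x,\theta^{(t)}\rangle-y)$ onto $\{\|\theta-\theta^{\rm pil}\|^2\le25\gamma\}$.
>    - Add $\eta_\alpha\hat{\mathcal E}_i^{(t)}$ to each $s_i$. If some $s_i\ge2J$, abandon this run and move to the next $\gamma$.
> 3. **Return** $\hat\theta=\frac1T\sum_{t\le T}\theta^{(t)}$.

If every run is abandoned, the output is arbitrary. The mixture examples, the deactivation tests, the batches and the gradient steps each use at most $N/4$ examples. The running time is polynomial in $N$ and $d$.

### 3.3 Conceptual Comparison

**ExcessMTL** (He et al., 2024) supplies the architecture: Taylor estimates, multiplicative weights and gradient steps on one model. Its estimate uses the same stochastic gradient twice, so its mean contains a gradient variance term that grows with the label noise. Estimate (1) removes this term by using two independent gradients. It also replaces the diagonal approximation of the Hessian by regularization toward the pooled metric.

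**Separate fits** (Agarwal and Zhang, 2022; L. Zhang et al., 2024) measure each task against its own fitted model. They approach the conflict with leading constant 1 once $d/n\ll\Delta$, which is sharper than our bound in that regime. Their error $d/n$ makes them uninformative for $n<d$.

**GroupDRO** (Sagawa et al., 2020) minimizes the largest loss. This guarantees excess risk at most $\Delta+1$, and corresponds to the term 1 in our rate.

**Fixed weights** chosen by optimal design (Kiefer and Wolfowitz, 1960) give about $\Delta d+\varepsilon$. The factor $d$ is the familiar amplification of misspecification (Lattimore et al., 2020). Our rate improves on the term $\Delta d$ as soon as $\Delta d\gg1/n$.

### 3.4 Theoretical Analysis

Define $\Phi_n(z)=\min\{z,\max\{(z/n^2)^{1/3},(z/n^{3/2})^{1/2}\}\}$, that is,

$$
\Phi_n(z)=\begin{cases}z,&z\le1/n,\\ (z/n^2)^{1/3},&1/n\le z\le\sqrt n,\\ (z/n^{3/2})^{1/2},&z\ge\sqrt n.\end{cases}
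$$

**Theorem 3.2 (Upper bound).** *Suppose $n\ge C\Lambda^3$ and $mn\ge Cd\Lambda^3$. On every instance that satisfies Assumption 2.1 and has conflict at most $\Delta\le1$, Algorithm 1 achieves, with probability at least $0.9$,*

$$
\max_i\mathcal E_i(\hat\theta)\le C\Delta+C\Lambda^3\Big(\varepsilon+\min\Big\{1,\ \Phi_n(\Delta d)+\sqrt{\Delta(\Delta+\varepsilon)\,d/n}\Big\}\Big).
$$

The proof is in Appendix A. The algorithm is not given $\Delta$.

**Theorem 3.3 (Lower bound).** *For all $m\ge2$, $n,d\ge1$ and $\Delta\in[0,1]$,*

$$
R(\Delta)\ge c\Big(\Delta+\varepsilon+\Lambda^{-2}\min\Big\{1,\ \Phi_n(\Delta d)+\Delta\sqrt{d/n}\Big\}\Big).
$$

*This holds even if $(x,y)$ is jointly Gaussian in every task.*

The proof is in Appendix B.

**Corollary 3.4 (Minimax rate).** *Under the conditions of Theorem 3.2, suppose that $m\ge d/\sqrt n$, or $n\ge d$, or $\Delta\ge\varepsilon$. Then, up to powers of $\Lambda$,*

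$$
R(\Delta)\asymp\Delta+\varepsilon+\min\Big\{1,\ \Phi_n(\Delta d)+\Delta\sqrt{d/n}\Big\}.
$$

*Proof.* With $z=\Delta d$, the upper bound has one additional term, $\sqrt{z\varepsilon/n}$. It is at most $\Delta\sqrt{d/n}$ if $\Delta\ge\varepsilon$, and at most $\Delta+\varepsilon$ if $n\ge d$. If $z\le\sqrt n$, it is at most $\varepsilon+z/n\le\varepsilon+\Phi_n(z)$. If $z\ge\sqrt n$ and $m\ge d/\sqrt n$, then $\varepsilon\le n^{-1/2}$ and it is at most $\Phi_n(z)$. ∎

This is the rate in the abstract. We do not know whether the additional term is necessary outside the three cases.

With enough tasks, and up to logarithms, reaching a level $\rho$ with $\Delta\ll\rho\ll\min\{1,\Delta d\}$ therefore takes

$$
\frac{\Delta^2d}{\rho^2}+\Big(\frac{\Delta d}{\rho^2}\Big)^{2/3}+\Big(\frac{\Delta d}{\rho^3}\Big)^{1/2}
$$

examples per task, compared with $d/\rho$ for separate fits. The next result shows that the first two terms are the price of not knowing the Hessians.

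**Theorem 3.5 (Known Hessians).** *Under the conditions of Theorem 3.2, if the learner is given $H_1,\dots,H_m$, the minimax risk is within a factor $C\Lambda^3$ of*

$$
\Delta+\varepsilon+\min\{1,\ \Delta d,\ (\Delta d/n^2)^{1/3}\}.
$$

The proof is in Appendix C.

## 4 Related Work

**Minimax excess risk.** Besides the works compared in Section 3.3, Mo et al. (2024) study this objective for heterogeneous subgroups, again using a fitted model for each group. A different line estimates one parameter per task under closeness assumptions on the parameters (Duan and Wang, 2023; Kim, 2026). We seek one model and measure closeness only through the risks.

**Multi-distribution learning.** For the largest *loss*, the sample complexity is additive in the dimension and the number of tasks (Blum et al., 2017; Haghtalab et al., 2022; Peng, 2024; Z. Zhang et al., 2024). For classification with Massart noise, Hanashiro et al. (2026) show that competing with each task's Bayes error costs at least order $\sqrt d$ examples per task. Our lower bound uses their device of hiding one informative task among many.

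**Estimating an excess risk.** With known covariance, order $\sqrt d$ examples suffice for constant accuracy (Dicker, 2014) and are necessary (Ingster et al., 2010). Verzelen and Gassiat (2018) and Kong and Valiant (2018) treat unknown covariance through moment problems and polynomial approximation. The sublinear estimators of Kong and Valiant need bounds on the covariance and on the task's own optimal parameter, and we assume neither. Appendix B.3 takes the idea of moment matching from these works, and implements it with a prior whose marginal likelihood is explicit.

**Algorithmic tools.** The pooled metric adapts the uniform sampling argument of Cohen et al. (2015) and the halving of tasks in Blum et al. (2017). Regularized quadratic statistics appear in kernel testing (Harchaoui et al., 2007). Reusing a sample until a threshold is crossed is an idea from adaptive data analysis (Dwork et al., 2015).

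## 5 Conclusion

Excess risks can be balanced with far fewer examples than are needed to estimate any one of them. For least squares with enough tasks, we found the minimax rate up to logarithms, and showed that a debiased and regularized Taylor estimate attains it. The remaining regime in Corollary 3.4, the logarithmic factors and nonlinear models are left open.

## A Proof for the Upper Bound

Under the conditions of Theorem 3.2, the integer $b$ exceeds any prescribed constant, and

$$
\tau\le1,\qquad JD\le T,\qquad 1\le D\lesssim d\Lambda,\qquad b\gtrsim n/\Lambda^3,\qquad\varepsilon'\lesssim\Lambda^2\varepsilon.\tag{2}
$$

Assumption 2.1 implies $\mathbb E[\xi\mid x]=0$, $\mathbb E[\xi^2\mid x]\le1$ and $\mathbb E\xi^4\le16$. By Cauchy–Schwarz, every task satisfies

$$
\mathbb E\big[xx^\top(\langle x,\theta\rangle-y)^2\big]\preceq(\kappa\mathcal E(\theta)+1)H.\tag{3}
$$

### A.1 The Pooled Metric

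**Lemma A.1.** *With probability at least $0.96$, the inputs of every task lie almost surely in the range of $G$, and the following hold in coordinates where $G=NI$. Every task has $\operatorname{tr}H_i\le D$, and there is a parameter $\theta^\circ$ with*

$$
\|\theta^\circ-\theta^{\rm pil}\|^2\le25\Delta,\qquad\max_i\mathcal E_i(\theta^\circ)\le2\Delta+8\varepsilon'.
$$

*Proof.* **Every task is deactivated.** Fix a round. Let $p_i$ be the probability, given $G'$, that an input of task $i$ has $x^\top G'^{-1}x>\tau$. For a fresh input from the mixture, put $Z_t=x^\top(G'+tI)^{-1}x$. Then

$$
\frac{Z_t}{1+Z_t}=x^\top(G'+xx^\top+tI)^{-1}x .
$$

By exchangeability of the $T+1$ inputs, this has mean at most $d/(T+1)$. Let $t\downarrow0$ and apply Markov's inequality. The average of $p_i$ over the active tasks has mean at most $2d/(T\tau)=1/(64\kappa)$. Hence the expected fraction of active tasks with $p_i>1/(16\kappa)$ is at most $1/4$.

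Say that a test errs if it keeps a task with $p_i\le1/(16\kappa)$ or deactivates one with $p_i\ge1/(4\kappa)$. Each test errs with probability at most $e^{-ck}\le0.01/(mJ)$. So the expected number of active tasks at least halves in each round. With probability at least $0.98$, no test errs and no task is active after $J$ rounds.

**Traces.** For $Q\succeq0$, Minkowski's inequality gives $\mathbb E(x^\top Qx)^2\le\kappa(\mathbb E\,x^\top Qx)^2$. By Paley–Zygmund, $x^\top Qx$ is at least half its mean with probability at least $1/(4\kappa)$. Take $Q=(G'+tI)^{-1}$ and let $t\downarrow0$. Then $p_i<1/(4\kappa)$ forces $\mathbb E\,x^\top G'^{-1}x\le2\tau$ for task $i$. Since $G\succeq G'$, this proves the claim about the range and gives $\operatorname{tr}H_i\le2\tau N=D$.

**The comparator.** Index the mixture examples by $u$, and let $i_u$ be their tasks. Then $\theta^{\rm pil}=\theta^\star+\delta+\zeta$, where

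$$
\delta=\frac1N\sum_ux_u\langle x_u,\theta_{i_u}^*-\theta^\star\rangle,\qquad\zeta=\frac1N\sum_ux_u\xi_u .
$$

Orthogonal projection is a contraction, so $N\|\delta\|^2\le\sum_u\langle x_u,\theta_{i_u}^*-\theta^\star\rangle^2$. The right side has mean at most $N\Delta/4$. Thus $\|\delta\|^2\le25\Delta$ except with probability $0.01$.

The sampling rule ignores labels. Given all inputs and their tasks, $\langle w,\zeta\rangle$ is therefore sub-Gaussian with variance proxy $1/N$ for every unit vector $w$. In particular, $\mathbb E\exp(N\langle w,\zeta\rangle^2/4)\le\sqrt2$. Jensen's inequality over the eigenvectors of $H_i$ gives $\mathbb E\exp(N\|\zeta\|_{H_i}^2/(4D))\le\sqrt2$. Except with probability $0.01$, every task thus has

$$
\|\zeta\|_{H_i}^2\le4D\ln(150m)/N\le4\varepsilon'.
$$

Take $\theta^\circ=\theta^\star+\zeta$. ∎

For the rest of this appendix, we condition on an outcome of the first stage that satisfies Lemma A.1.

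### A.2 The Estimates

**Lemma A.2.** *Fix a task and a parameter $\theta$, and write $\mathcal E=\mathcal E(\theta)$ and $g=g(\theta)$. With probability at least $1-4db\,e^{-ck}$ over a batch,*

$$
\hat{\mathcal E}\le22\kappa\,\mathcal E,\qquad\mathcal E\le2\hat{\mathcal E}+5,\qquad g^\top\Big(H+\frac DrI\Big)^{-1}g\lesssim\hat{\mathcal E}+\frac{\sqrt r}b\quad(r\in[b]).\tag{4}
$$

*Proof.* **Hessian.** We have $\Pr(\|x\|^2>4\kappa D)\le1/(4\kappa)$. Cauchy–Schwarz and the fourth-moment assumption give $H/2\preceq\mathbb E\hat H\preceq H$.

Let $M=H+(D/r)I$ and $\hat M=\hat H+(D/r)I$. Then $M^{-1/2}\hat MM^{-1/2}$ is an average of $kb$ independent positive semidefinite matrices. Each has norm at most $4\kappa r+1\le5\kappa b$ and mean between $I/2$ and $I$.

We apply the matrix Chernoff bound (Tropp, 2012). For a sum of independent positive semidefinite matrices of norm at most $L$, let $\mu_{\min},\mu_{\max}$ be the extreme eigenvalues of its mean. The bound states that its spectrum lies in $[\mu_{\min}/2,2\mu_{\max}]$ except with probability $2de^{-\mu_{\min}/(8L)}$. Thus

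$$
M/4\preceq\hat M\preceq2M
$$

except with probability $2de^{-ck}$. Condition on such an $\hat H$.

**Gradients.** Put $S=g^\top\hat M^{-1}g$ and $v=\kappa\mathcal E+1$. Then $\frac12g^\top M^{-1}g\le S\le4\mathcal E$. By (3), the covariance of $\hat M^{-1/2}\hat g_j$ has norm at most $4v/b$ and trace at most $vr/b$. Since $\hat g_j$ and $\hat g_j'$ are independent, $\hat g_j^\top\hat M^{-1}\hat g_j'$ has mean $S$ and variance at most

$$
8vS/b+4v^2r/b^2 .
$$

Twice its standard deviation is at most $S/2+20v\sqrt r/b$. Chebyshev's inequality, followed by Hoeffding's inequality for the median, gives

$$
|\hat S_r-S|\le S/2+20(\kappa\mathcal E+1)\sqrt r/b\tag{5}
$$

except with probability $e^{-k/8}$.

**Loss.** The squared residual has mean $\ell(\theta)\in[\mathcal E,\mathcal E+1]$ and variance $\lesssim(\mathcal E+1)^2$. Since $b$ is large, the same median argument gives $|\hat\ell-\ell(\theta)|\le(\mathcal E+1)/2$ except with probability $e^{-k/8}$. Hence $\hat\ell-2\le\frac32\mathcal E$ and $\mathcal E\le2\hat\ell+1\le2\hat{\mathcal E}+5$.

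**Conclusion.** Take a union bound over $r$. Since $\sqrt r\le b$, inequality (5) gives $\hat S_r-20\sqrt r/b\le(6+20\kappa)\mathcal E$. This proves the first claim in (4). It also gives

$$
S/2\le\hat{\mathcal E}+(40+20\kappa\mathcal E)\sqrt r/b .
$$

Substituting $\mathcal E\le2\hat{\mathcal E}+5$ proves the last claim. ∎

**Lemma A.3.** *With probability at least $0.99$, every estimate computed by Algorithm 1 satisfies (4).*

*Proof.* Draw all randomness in advance, so that each run is defined whether or not the algorithm reaches it. Fix a run, a task $i$ and a batch number $l$. Consider a modified run that freezes $s_i$ as soon as $\lfloor s_i\rfloor=l$. It never reads batch $l$ of task $i$. Its iterates are therefore independent of that batch, and Lemma A.2 applies to each of them.

The true run depends on $s_i$ only through $\lfloor s_i\rfloor$, and $s_i$ never decreases. So whenever the true run evaluates this batch, its iterate equals that of the modified run. A union bound over the $2J^2mT$ choices of run, task, batch and time completes the proof when $C_0$ is large. ∎

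### A.3 The Weights

Let $\gamma^*$ be the smallest value of $\gamma$ in Algorithm 1 that is at least $\Delta$. Then $\gamma^*\le2\Delta+1/N$.

**Lemma A.4.** *The probability that (4) holds throughout the run with $\gamma=\gamma^*$ and this run is abandoned is at most $0.01$.*

*Proof.* For the analysis, continue the gradient steps with frozen weights if the run is abandoned. Put $F_t=\sum_i\alpha_i^{(t)}\mathcal E_i(\theta^{(t)})$ and $e=2\gamma+8\varepsilon'$.

The comparator $\theta^\circ$ lies in the projection ball, and $2\langle g_i(\theta),\theta-\theta^\circ\rangle\ge\mathcal E_i(\theta)-e$. Taking the trace in (3), we obtain

$$
\mathbb E\|\theta^{(t+1)}-\theta^\circ\|^2\le\mathbb E\|\theta^{(t)}-\theta^\circ\|^2-\eta_\theta(\mathbb EF_t-e)+\eta_\theta^2D(\kappa\,\mathbb EF_t+1).
$$

Since $\eta_\theta\kappa D\le1/2$, summing gives

$$
\frac1T\sum_t\mathbb EF_t\le2e+\frac\gamma\kappa+\frac{100\kappa D}T\lesssim\gamma+\varepsilon'.
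$$

By Markov's inequality, $\sum_tF_t\le CT(\gamma+\varepsilon')$ with probability at least $0.99$. Assume this bound and (4).

On the ball, $\mathcal E_i\le2e+200D\gamma$. By (2) and (4), it follows that $\eta_\alpha\hat{\mathcal E}_i^{(t)}\le CJD/(C_1T)\le1$.

Consider the potential $\Psi=\sum_i2^{s_i}$. Rounding changes each term by a factor at most 2, so $2^{s_i}\le2\alpha_i^{(t)}\Psi$. Using $2^u\le1+u$ on $[0,1]$, step $t$ multiplies $\Psi$ by at most

$$
1+2\eta_\alpha\sum_i\alpha_i^{(t)}\hat{\mathcal E}_i^{(t)}\le1+44\kappa\eta_\alpha F_t .
$$

After every step, therefore,

$$
\max_is_i\le\log_2\Psi\le\log_2m+66\kappa\eta_\alpha\sum_tF_t\le J+66\kappa CJ/C_1<2J,
$$

provided $C_1$ is large. ∎

### A.4 Proof of Theorem 3.2

By Lemmas A.1, A.3 and A.4, with probability at least $0.94$ the algorithm returns from a run with $\gamma\le\gamma^*$ in which (4) always holds. That run was not abandoned, and $1/N\le\varepsilon'$. Hence, for every task and every step,

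$$
\frac1T\sum_t\hat{\mathcal E}_i^{(t)}\le\frac{2J}{\eta_\alpha T}\lesssim\Delta+\varepsilon',\qquad\|\theta^{(t)}-\theta^\circ\|^2\lesssim\Delta+\frac1N .
$$

By convexity, $\mathcal E_i(\hat\theta)\le\frac1T\sum_t\mathcal E_i(\theta^{(t)})$. Put $z=\Delta D$ and $S_r=\Delta+\varepsilon'+\sqrt r/b$, and note that $D/N\le\varepsilon'$. We obtain three bounds:

$$
\mathcal E_i(\hat\theta)\lesssim\Delta+\varepsilon'+1,\qquad\mathcal E_i(\hat\theta)\lesssim\Delta+\varepsilon'+z,\qquad\mathcal E_i(\hat\theta)\lesssim S_r+\sqrt{zS_r/r}\quad(r\in[b]).\tag{6}
$$

The first follows from the second inequality in (4). The second follows from $\|H_i\|\le D$. The third follows from Lemma 3.1 with $\lambda=D/r$, the last inequality in (4), and concavity of the square root.

There are now three cases.

- If $z\le1/b$, the second bound is $\Delta+\varepsilon'+\Phi_b(z)$.
- If $1/b<z\le\sqrt b$, take $r=\lceil(zb)^{2/3}\rceil\le b$. The third bound is $\lesssim S_r+z/r\lesssim\Delta+\varepsilon'+\Phi_b(z)$.
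- If $z>\sqrt b$, take $r=b$. Since $b^{-1/2}\le\Phi_b(z)$, the third bound is $\lesssim\Delta+\varepsilon'+\Phi_b(z)+\sqrt{z(\Delta+\varepsilon')/b}$.

Together with the first bound, this gives

$$
\max_i\mathcal E_i(\hat\theta)\lesssim\Delta+\varepsilon'+\min\Big\{1,\ \Phi_b(\Delta D)+\sqrt{\Delta(\Delta+\varepsilon')D/b}\Big\}.
$$

By (2), replacing $(b,D,\varepsilon')$ with $(n,d,\varepsilon)$ costs a factor at most $C\Lambda^3$ in every term but the first. ∎

## B Proof for the Lower Bound

We use two standard facts (see Vershynin, 2018).

- **(F1)** For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-ct^2}$.
- **(F2)** For a uniformly random isometry $U:\mathbb R^r\to\mathbb R^d$ and fixed $w$, we have $\|U^\top w\|^2\le C(r+t)\|w\|^2/d$, except with probability $e^{-t}$.

**The term $\Delta$.** Give all tasks identity covariance, and let their optimal parameters take the two values $\pm\sqrt\Delta e_1$. The conflict is $\Delta$, so $R(\Delta)\ge\Delta$.

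**The term $\varepsilon$.** Take identical tasks with identity covariance, unit noise and a standard Gaussian parameter. With probability at least $3/4$, the Gram matrix of $N$ inputs has trace at most $4Nd$. The posterior precision then has at least $d/2$ eigenvalues that are at most $9N$. By Anderson's inequality, every ball of squared radius $cd/N$ has posterior mass at most $\Pr(\chi^2_{\lceil d/2\rceil}\le9cd)\le1/2$. Thus $R(\Delta)\ge c\varepsilon$.

For the other terms, assume $\Delta>0$ and put $n'=10n+1$.

### B.1 Hiding One Task

**Lemma B.1.** *There is a constant $c_0>0$ with the following property. Let $r\le d$. Let $\Pi_0,\Pi_1$ be priors on centered Gaussian tasks in $\mathbb R^r$ with $H\preceq I$ and noise variance at most 1. Suppose that:*

1. *under $\Pi_0$, almost surely $\mathcal E(0)\le\Delta/4$;*
2. *under $\Pi_1$, almost surely $\mathcal E(0)\ge h$, and some $u$ has $\mathcal E(u)\le\Delta$ and $\|u\|^2\le c_0\Delta d/(r+\Lambda)$;*
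3. *the two marginal laws of $n'$ examples are within total variation distance $1/2$.*

*Then $R(\Delta)\ge10^{-4}h$.*

*Proof.* Suppose a learner achieves a level $\rho$ with $\Delta\le\rho<10^{-4}h$.

In the null world, draw all tasks independently from $\Pi_0$ and embed them in $\mathbb R^d$ by independent uniform isometries $U_1,\dots,U_m$. The parameter 0 shows that the conflict is at most $\Delta$. Some task $i$ is sampled at most $n$ times in expectation.

In the alternative world, draw task $i$ from $\Pi_1$ instead. For $w=U_iu$ we have $\mathcal E_i(w)\le\Delta$, while $\mathcal E_j(w)\le\Delta/2+2\|U_j^\top w\|^2$ for $j\ne i$. By (F2) and a union bound, the conflict is at most $\Delta$ with probability at least $0.99$ when $c_0$ is small.

Let $x'$ be one more input from task $i$, which the learner does not see. Let $F$ be the event that the learner samples task $i$ at most $10n$ times and $|\langle x',\hat\theta\rangle|\le3\sqrt\rho$. Given the tasks and $\hat\theta$, this inner product is $N(0,\|\hat\theta\|_{H_i}^2)$.

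- In the null world, success implies $\|\hat\theta\|_{H_i}\le\frac32\sqrt\rho$. So $\Pr(F)\ge1-0.1-0.1-0.05=0.75$.
- In the alternative world, success implies $\|\hat\theta\|_{H_i}\ge99\sqrt\rho$. So $\Pr(F)\le0.01+0.1+0.03=0.14$.

The event $F$ is determined by $n'$ examples of task $i$, written in $\mathbb R^r$, together with independent randomness that has the same law in both worlds. This contradicts condition 3. ∎

### B.2 The Term $\Phi_n(\Delta d)$

Fix $r\ge2$, $p\in(0,1]$ and $h\le1/2$. Under $\Pi_0$, let $(x,y)\sim N(0,I_{r+1})$. Under $\Pi_1$, draw a uniform unit vector $v$ and set

$$
H=I-(1-p)vv^\top,\qquad\mathbb E[xy]=\sqrt{hp}\,v,\qquad\mathbb Ey^2=1.
$$

Under $\Pi_1$ we have $\mathcal E(0)=h$, and the optimal parameter $u$ has $\|u\|^2=h/p$.

**Lemma B.2.** *If $(n'hp)^2\le r/100$ and $n'(1-p)^2\le r/100$, then condition 3 of Lemma B.1 holds.*

*Proof.* Write the joint covariance as $I+A_v$, and note that $0\prec I+A_v\prec2I$. Under $N(0,I)$, the product of the likelihood ratios for $v$ and $v'$ has mean $\det(I-A_vA_{v'})^{-1/2}$. With $q=\langle v,v'\rangle$, a $2\times2$ computation gives

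$$
\det(I-A_vA_{v'})=(1-\beta_+q)(1-\beta_-q),\qquad\beta_\pm=hp\pm(1-p)\in[-1,1].
$$

For $|\beta|\le1$, the power series of the logarithm gives

$$
-\ln(1-\beta q)\le\beta q+\beta^2\big(-\ln(1-|q|)-|q|\big)\le\beta q-\beta^2\ln(1-q^2).
$$

The chi-square divergence between the two laws of $n'$ examples therefore satisfies

$$
1+\chi^2\le\mathbb E\big[e^{n'hpq}(1-q^2)^{-\nu}\big],\qquad\nu=n'\big(h^2p^2+(1-p)^2\big)\le\frac{r-1}{25}.
$$

Here $q$ is distributed as one coordinate of a uniform unit vector, so $\mathbb Ee^{tq}\le e^{t^2/(2r)}$. Also,

$$
\mathbb E(1-q^2)^{-(r-1)/4}=\frac{B(\frac12,\frac{r-1}4)}{B(\frac12,\frac{r-1}2)}\le2,
$$

because $t\mapsto tB(\frac12,t)$ is increasing. Cauchy–Schwarz and Jensen's inequality now give

$$
1+\chi^2\le e^{(n'hp)^2/r}\,2^{4\nu/(r-1)}<2.
$$

The total variation distance is at most $\frac12\sqrt{\chi^2}\le\frac12$. ∎

Let $z=\Delta d$. We may assume $d\ge2$, since otherwise $\Phi_n(z)\le\Delta$. We apply Lemmas B.1 and B.2 twice.

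**First choice.** Put $r_*=(zn)^{2/3}$ and $\phi=z/\max\{1,r_*\}=\min\{z,(z/n^2)^{1/3}\}$. If $r_*>d$, then $\phi\le\Delta\le R(\Delta)$. Otherwise take

$$
r=\max\{2,\lceil r_*\rceil\},\qquad p=1,\qquad h=c\min\{1,\phi\}/\Lambda .
$$

Since $\phi\le\sqrt r/n$ and $\phi\le2z/r$, both lemmas apply for small $c$. In either case,

$$
R(\Delta)\gtrsim\Lambda^{-1}\min\{1,\ z,\ (z/n^2)^{1/3}\}.\tag{7}
$$

This settles the range $z\le\sqrt n$.

**Second choice.** Let $z>\sqrt n$ and $r=100n'$. If $r>d$, then $\Phi_n(z)\le z/n\lesssim\Delta$. Otherwise take

$$
p=(\sqrt n/z)^{1/2},\qquad h=c\min\{1,\Phi_n(z)\}/\Lambda .
$$

Since $p\,\Phi_n(z)=n^{-1/2}$ and $\Phi_n(z)/p=z/n$, both lemmas again apply.

Thus $R(\Delta)\gtrsim\Lambda^{-1}\min\{1,\Phi_n(\Delta d)\}$ in all cases.

### B.3 The Term $\Delta\sqrt{d/n}$

In this construction the null tasks also carry signal, of size at most $\Delta/4$. We use it to imitate the hidden task to high order. Set

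$$
h=c\Lambda^{-2}\min\{1,\Delta\sqrt{d/n}\},\quad K=\lceil\log_2(5000n')\rceil,\quad r=\lceil C_2n\Lambda^2\rceil,\quad p_0=\frac\Delta{32K^2h}.
$$

We first choose $C_2$ large and then $c\le1$ small. We may assume $h\ge\Delta$, since $R(\Delta)\ge\Delta$. Then $r\le d$, $p_0<K^{-2}$ and $\ln(1/p_0)\lesssim\Lambda$.

**Matching moments.** Let $p_1,\dots,p_K$ be the extremal points of the Chebyshev polynomial of degree $K-1$ on $[K^{-2},1]$. Let $w_j$ be the value at $p_0$ of the $j$-th Lagrange basis polynomial. Then $f(p_0)=\sum_{j\ge1}w_jf(p_j)$ whenever $\deg f<K$.

The $w_j$ alternate in sign, so $\sum_j|w_j|$ is the absolute value of this Chebyshev polynomial at $p_0$. Bounding it by the absolute value at 0 gives

$$
\sum_j|w_j|\le\Big(\frac{K+1}{K-1}\Big)^{K-1}\le8 .
$$

Write $w_j^\pm$ for the positive and negative parts of $w_j$. Define nonnegative vectors $a^{(0)},a^{(1)}\in\mathbb R^{K+1}$ by

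$$
a_0^{(0)}=0,\quad(a_0^{(1)})^2=h,\qquad(a_j^{(0)})^2=\frac{hp_0w_j^+}{p_j},\quad(a_j^{(1)})^2=\frac{hp_0w_j^-}{p_j}\quad(j\ge1).
$$

Both vectors satisfy $\sum_{j\ge1}a_j^2\le8K^2hp_0=\Delta/4$.

Put $t_j=1/p_j-1$ for $0\le j\le K$, and define

$$
Q(s)=\sum_{j=0}^K\frac{(a_j^{(1)})^2-(a_j^{(0)})^2}{1+t_js}.
$$

For $|1-s|\le1/2$, expand $(1+t_js)^{-1}=p_j\sum_{l\ge0}(1-p_j)^l(1-s)^l$. The terms of $Q$ with $l<K$ cancel. Therefore

$$
|Q(s)|\le9hp_0\cdot2^{1-K}\le2^{-K}\qquad\text{for }|1-s|\le1/2.\tag{8}
$$

**The priors.** Given $a\in\{a^{(0)},a^{(1)}\}$ and $V=(v_0,\dots,v_K)\in\mathbb R^{r\times(K+1)}$, let $(x,y)$ have density proportional to

$$
\exp\Big(-\frac12\Big[\|x\|^2+y^2+\sum_{j=0}^Ke_j^2\Big]\Big),\qquad e_j=a_jy-\sqrt{t_j}\langle v_j,x\rangle .
$$

Let $\Omega$ be its precision matrix, and let $A$ be the matrix with columns $\sqrt{t_j}v_j$. Then $\Omega\succeq I$ and $\det\Omega=\det(I+aa^\top+A^\top A)$.

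Let $\mu$ be the law under which the $v_j$ are independent $N(0,I/r)$ vectors. We draw $V$ from the law proportional to

$$
(\det\Omega)^{-n'/2}\,\mu(dV).
$$

This tilt cancels the normalizing constant in the likelihood of $n'$ examples.

Call $V$ *regular* if $I/2\preceq V^\top V\preceq2I$. By (F1), $\mu$ gives irregular $V$ mass at most $2e^{-c'r}$ for an absolute constant $c'>0$. We always have $\det\Omega\ge1$, and regular $V$ has

$$
\det\Omega\le(3+2/p_0)^{K+1}\le e^{C\Lambda^2}.
$$

The tilted law therefore gives irregular $V$ mass at most $4e^{-c'r+Cn'\Lambda^2}\le0.01$.

Let $\Pi_0$ be the prior for $a^{(0)}$. Let $\Pi_1$ be the prior for $a^{(1)}$, conditioned on regularity.

**Lemma B.3.** *These priors satisfy conditions 1 and 2 of Lemma B.1, with $h/11$ in place of $h$.*

*Proof.* Since $\Omega\succeq I$, we have $H\preceq I$ and $\mathbb Ey^2\le1$. The conditional law of $y$ given $x$ shows that the noise variance is $1/(1+\|a\|^2)$ and the optimal parameter is $Aa/(1+\|a\|^2)$. Thus

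$$
\mathcal E(0)=\mathbb Ey^2-\frac1{1+\|a\|^2}.
$$

Under $\Pi_0$, this is at most $\|a\|^2\le\Delta/4$.

Under $\Pi_1$, the Schur complement formula, regularity and $t_0\ge2$ give

$$
\frac1{\mathbb Ey^2}=1+a^\top(I+A^\top A)^{-1}a\le1+\sum_j\frac{a_j^2}{1+t_j/2}\le1+\|a\|^2-\frac h2 .
$$

Since $\|a\|^2\le5/4$, it follows that $\mathcal E(0)\ge h/11$.

Take $u=a_0\sqrt{t_0}\,v_0/(1+\|a\|^2)$. For small $c$,

$$
\|u\|^2\le\frac{2h}{p_0}=\frac{64K^2h^2}\Delta\le\frac{c_0\Delta d}{r+\Lambda}.
$$

The quadratic form of $\Omega$ dominates $y^2+\sum_je_j^2$, so $(y,e_0,\dots,e_K)$ has covariance at most $I$. With $\omega=\sum_{j\ge1}a_j^2\le\Delta/4$, we get

$$
\mathcal E(u)\le\mathbb E\Big(\sum_{j\ge1}a_j\sqrt{t_j}\langle v_j,x\rangle\Big)^2=\mathbb E\Big(\omega y-\sum_{j\ge1}a_je_j\Big)^2\le\omega^2+\omega\le\Delta.\qquad∎
$$

**Lemma B.4.** *These priors satisfy condition 3 of Lemma B.1.*

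*Proof.* Dropping the conditioning in $\Pi_1$ changes the distance by at most $0.01$. Let $f_0,f_1$ be the resulting marginal densities of the data $(X,Y)\in\mathbb R^{n'\times r}\times\mathbb R^{n'}$, and put $W=XX^\top/r$.

Because of the tilt, the integral over $V$ is a product of Gaussian integrals. Each marginal density is therefore proportional to

$$
e^{-(\|X\|_F^2+\|Y\|^2)/2}\prod_{j=0}^K\det(I+t_jW)^{-1/2}\exp\Big(-\frac{a_j^2}2\,Y^\top(I+t_jW)^{-1}Y\Big).
$$

The determinants are the same under both priors. Hence, for a constant $Z$,

$$
f_1/f_0=Z\exp\big(-\tfrac12Y^\top Q(W)Y\big).
$$

Let $\mathcal G=\{\|W-I\|\le1/2,\ \|Y\|^2\le100n'\}$. We claim that $\mathcal G$ has probability at least $0.98$ under both laws. Given $V$, the rows of $X$ are independent $N(0,H)$ vectors, where $H\preceq I$ and $H$ is the identity on the orthogonal complement of the $v_j$. Thus $XX^\top$ lies between two standard Wishart matrices, with $r-K-1$ and $r$ degrees of freedom. By (F1), $\|W-I\|\le1/2$ with probability at least $0.99$. Markov's inequality gives the condition on $Y$, which proves the claim.

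On $\mathcal G$, inequality (8) gives $\frac12|Y^\top Q(W)Y|\le50n'2^{-K}\le0.01$. Integrating over $\mathcal G$ shows that $Z\ge0.98e^{-0.01}$. Hence $f_1\ge0.96f_0$ on $\mathcal G$, and the distance between $f_0$ and $f_1$ is at most $1-0.96\cdot0.98<0.06$. ∎

Lemma B.1 now gives $R(\Delta)\gtrsim\Lambda^{-2}\min\{1,\Delta\sqrt{d/n}\}$. Averaging the four lower bounds proves Theorem 3.3. ∎

## C Proof for Known Hessians

**Upper bound.** In (1), use $\hat H=H$ and let $r$ range over $[b^2]$. The proof of Lemma A.2 used $r\le b$ only in the matrix Chernoff bound, which is no longer needed, and through $\sqrt r\le b$, which still holds. The larger union bound is absorbed by $C_0$. Thus (6) holds for all $r\le b^2$.

With $z=\Delta D$, use the second bound in (6) if $z\le1/b$, and the first if $z>b^2$. Otherwise use the third with $r=\lceil(zb)^{2/3}\rceil\le b^2$. This gives

$$
\max_i\mathcal E_i(\hat\theta)\lesssim\Delta+\varepsilon'+\min\{1,\ z,\ (z/b^2)^{1/3}\},
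$$

and (2) yields the stated bound.

**Lower bound.** The instances for the terms $\Delta$ and $\varepsilon$ have identity covariance. The proof of (7) uses $p=1$, so the Hessians are $U_jU_j^\top$ in both worlds. The isometries belong to the common randomness in Lemma B.1, and revealing them changes nothing in that proof. All three lower bounds therefore hold with known Hessians. This proves Theorem 3.5. ∎
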